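\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\e}{\mathrm{e}}
\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\boldsymbol{1}_{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Risk Bounds with Dependent Data: Counterexamples\\and a Short Proof of a Corrected VC Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of \cite{Lauer23}, according to which the classical Vapnik--Chervonenkis (VC) risk bound holds unchanged for arbitrary dependent data. That theorem is false, and so cannot be proved at its stated strength: it fails with probability one for a stationary sequence and a class of two classifiers. We prove instead that the same bound, with the same constants, holds once the sample size in its denominator is divided by a number $\kappa$ that measures the total influence of one observation on the others. Every sequence admits some $\kappa\leq n$, independent data have $\kappa=1$, and the dependence on $\kappa$ is optimal up to a constant factor. The proof is a single moment computation, with no Rademacher variables, concentration inequality, blocking or chaining. We close with the consequences for scenario-based optimization.
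\end{abstract}

\section{Introduction}
\label{sec:intro}

A uniform risk bound certifies all the models of a class at once, whichever of them a training algorithm returns. The classical bounds of this kind require independent observations, an assumption that time series, networks and dynamical systems rarely satisfy.

Theorem~3 of \cite{Lauer23} asserts that the assumption can simply be dropped. In the notation recalled in Sect.~\ref{sec:framework}, it states that for {\em any} sequence of $n$ labeled points, any class $\F$ of binary classifiers and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
	\forall f\in\F,\quad L_n(f)\leq \hat L_n(f)+2\sqrt{2\frac{\log\Pi_{\F}(2n)+\log\frac{2}{\delta}}{n}}.
\end{equation}

{\em This statement is false.} A sequence that repeats a single observation $n$ times is allowed, and it carries no more information than that one observation. We therefore do not prove~\eqref{eq:claim} in the claimed generality. We disprove it, and then give a short and self-contained proof of a corrected bound, which reduces to~\eqref{eq:claim} for independent data.

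\paragraph{Related work}
For independent data,~\eqref{eq:claim} is a form of the inequality of \cite{VC71}, see also \cite{Vapnik98}. For stationary ergodic sequences, \cite{Adams10} proved uniform convergence over countable VC classes, but no rate holds in that generality.

Rates are usually obtained by extracting independent pieces from the sample. For mixing sequences, the pieces are well-separated blocks \citep{Yu94,Mohri09}. For data with a dependency graph, they are the color classes of a fractional coloring \citep{Janson04,Usunier06,Ralaivola10}.

A third line of work assumes Dobrushin's condition. \cite{Dagan19} proved learnability under this condition, and \cite{Chen26} obtained uniform convergence at the optimal rate. The latter is the closest work to ours, and both of our lemmas have counterparts in it. Its Lemmas~3.3 and~4.2 process the observations one at a time, and either replace each by an independent draw or delete it at a cost given by an influence matrix. Its Lemma~5.2 counts patterns by exchangeability. There, these tools control sets of small probability, and they are combined with concentration inequalities, packing bounds and chaining. We observe that a weighted version of the two steps already bounds the whole deviation. This gives a much shorter argument, with explicit constants and arbitrary marginals. The price is the logarithmic factor contained in $\log\Pi_{\F}(2n)$, which \cite{Chen26} avoid under Dobrushin's condition.

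Two older ideas are also used. Bounding a sum through products over random subsamples comes from \cite{Schmidt95} and \cite{Impagliazzo10}. The permutation argument is that of \cite{VC71}, with samples of unequal sizes as in \cite{Devroye82}.

\paragraph{Contribution}
We establish the following.
\begin{itemize}
	\item The bound~\eqref{eq:claim} fails for stationary sequences and for $k$-wise independent ones. The bounded difference, fast-rate and Rademacher bounds of \cite{Lauer23} fail too, and we locate the faulty steps (Sect.~\ref{sec:counter}).
	\item For a sequence of total influence at most $\kappa$, the bound~\eqref{eq:claim} holds, in two-sided form, with its last term multiplied by $\sqrt{\kappa}$. This covers independent data, summable $\phi$-mixing, dependency graphs, sampling without replacement and Dobrushin's condition (Sect.~\ref{sec:VC}).
	\item The factor $\sqrt{\kappa}$ is necessary, and a bound on $\kappa$ does not suffice for fast rates (Sect.~\ref{sec:tight}).
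	\item The guarantees claimed for scenario-based optimization are false as well, and a slower one is valid (Sect.~\ref{sec:scenario}).
\end{itemize}

\section{Preliminaries}

We first fix the notation and then define the measure of dependence.

\subsection{Learning framework}
\label{sec:framework}

Let $\g Z_n=(Z_i)_{1\leq i\leq n}$ be random variables $Z_i=(X_i,Y_i)$ with values in $\Z=\X\times\{-1,+1\}$. The risk and the empirical risk of a classifier $f:\X\to\{-1,+1\}$ are
$$
	L_n(f)=\frac1n\sum_{i=1}^n P\{f(X_i)\neq Y_i\},\qquad \hat L_n(f)=\frac1n\sum_{i=1}^n\I{f(X_i)\neq Y_i}.
$$
We write $\mu_i$ for the law of $Z_i$, $\delta_z$ for the unit mass at $z$, and
$$
	\mu=\frac1n\sum_{i=1}^n\mu_i,\qquad \hat\mu=\frac1n\sum_{i=1}^n\delta_{Z_i}.
$$
The integral of a function $h$ against a measure $\nu$ is denoted by $\nu h$.

The {\em growth function} $\Pi_{\F}(N)$ of a nonempty class $\F$ is the largest number of patterns $(f(x_1),\dots,f(x_N))$ that $\F$ produces on $N$ points. The {\em VC-dimension} is the largest $N$ with $\Pi_{\F}(N)=2^N$. If it is at most $d$ and $1\leq d\leq N$, then $\Pi_{\F}(N)\leq(\e N/d)^d$ \citep{Sauer72}.

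To avoid measurability issues, we take $\X$ to be a standard Borel space and $\F$ to be a countable class of measurable functions. The bounds extend to pointwise limits of members of $\F$, since both risks pass to such limits. All our counterexamples use finite spaces.

\subsection{Total influence}

Let $\|\nu-\nu'\|_{TV}=\sup_B|\nu(B)-\nu'(B)|$, and let $\mu_j(\cdot\mid Z_S)$ be the conditional law of $Z_j$ given $Z_S=(Z_i)_{i\in S}$.

\begin{definition}[Total influence]\label{def:influence}
The sequence $\g Z_n$ has {\em total influence at most $\kappa$} if there are numbers $a_{ij}\geq0$, $1\leq i\leq j\leq n$, with $a_{ii}=1$ and $\sum_{j\geq i}a_{ij}\leq\kappa$ for all $i$, such that, for all $j$ and all $S\subseteq\{1,\dots,j-1\}$,
\begin{equation}\label{eq:influence}
	\|\mu_j(\cdot\mid Z_S)-\mu_j\|_{TV}\leq\sum_{i\in S}a_{ij}\quad\text{almost surely}.
\end{equation}
\end{definition}

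Note that $\kappa\geq1$. The choice $a_{ij}=1$ shows that $\kappa=n$ is valid for every sequence, and the choice $a_{ij}=0$ for $i<j$ gives $\kappa=1$ for independent variables. Since neither risk depends on the order of the observations, any fixed reordering may be applied first.

\section{Counterexamples to the uncorrected bounds}
\label{sec:counter}

\begin{theorem}[Failure of the VC bound]\label{thm:counter}
Let $\delta\in(0,1)$ and $n>32\log(4/\delta)$. There are a stationary sequence $\g Z_n$ and a class $\F$ of VC-dimension one for which~\eqref{eq:claim} fails with probability one.
\end{theorem}
\begin{proof}
Let $\X=\{0\}$ and let $\F=\{f_{-1},f_{+1}\}$ consist of the two constant classifiers, so that $\Pi_{\F}(2n)=2$. Draw $Y$ uniformly from $\{-1,+1\}$ and set $Z_i=(0,Y)$ for all $i$. Both classifiers have risk $1/2$, while $\hat L_n(f_Y)=0$ for every outcome. Thus~\eqref{eq:claim} requires $1/2\leq2\sqrt{2\log(4/\delta)/n}$, that is, $n\leq32\log(4/\delta)$.
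\end{proof}

At the $95\%$ confidence level, $n=141$ is enough. Requiring ergodicity at each fixed $n$ would not help: a stationary Markov chain whose label flips with probability $1/n^2$ at each step is constant over the sample with probability at least $1-1/n$.

The sequence of Theorem~\ref{thm:counter} also refutes the following results of \cite{Lauer23}.
\begin{itemize}
	\item {\em The bounded difference inequality (Theorem~1 there).} The fraction of positive labels has differences bounded by $1/n$ and exceeds its mean by more than $1/4$ with probability $1/2$. The claimed bound on this probability is $\e^{-n/8}$.
	\item {\em The VC-dimension form of~\eqref{eq:claim} and the fast-rate bound (Theorems~3 and~4 there).} At $f_Y$, their right-hand sides tend to $0$ as $n$ grows, while the risk stays at $1/2$.
	\item {\em The Rademacher bounds (Theorems~5 and~6 and Corollary~1 there).} On any sample, the empirical Rademacher complexity of the loss class equals $\E|\sum_i\sigma_i|/(2n)\leq1/(2\sqrt n)$, where the $\sigma_i$ are independent uniform signs. These right-hand sides therefore tend to $0$ as well.
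\end{itemize}

The proof of~\eqref{eq:claim} breaks in Appendix~C of \cite{Lauer23}. With $Z_i'$ independent copies of the individual $Z_i$, each difference $D_i=\I{f(X_i')\neq Y_i'}-\I{f(X_i)\neq Y_i}$ is symmetric. It is inferred that $\frac1n\sum_iD_i$ and $\frac1n\sum_i\sigma_iD_i$ have the same law. However, symmetry of each coordinate does not make the {\em joint} law invariant under sign changes. In the example above, the two averages have variances $\frac14+\frac1{4n}$ and $\frac1{2n}$. The same inference is made in Appendices~E and~F. A separate error occurs in Appendix~A: the bounds on the martingale increments need not be predictable, because the conditional law of the future depends on the current observation.

The failure persists for sequences that are much closer to being independent.

\begin{example}[$k$-wise independent data]
We use the polynomial construction of \cite{Joffe74}. Let $2\leq k\leq n$, let $q\geq n$ be a prime and let $\X=\{1,\dots,n\}\times\mathbb F_q$. For each polynomial $u$ over $\mathbb F_q$ of degree less than $k$, let $f_u$ equal $+1$ on the graph of $u$ and $-1$ elsewhere. Since $k$ points of its graph determine $u$, no $k+1$ points are shattered, and the VC-dimension is at most $k$. Draw such a polynomial $U$ uniformly and set $Z_i=((i,U(i)),+1)$. By interpolation, any $k$ of the $Z_i$ are independent. Yet every classifier has risk $1-1/q\geq1/2$ and $\hat L_n(f_U)=0$. For fixed $k$ and $\delta$ and large $n$, the bound~\eqref{eq:claim} thus fails with probability one.
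\end{example}

\section{A corrected classification risk bound}
\label{sec:VC}

Our starting point is that, for a binary function $h$, the power $(\hat\mu h)^r$ is the probability that $h=1$ at $r$ points drawn uniformly with replacement from the sample. When $r$ is small compared with $n/\kappa$, these points are almost independent, and the few that are not can be discarded. To express this, we add to $\Z$ a point $\star$ that stands for a discarded observation. The resulting lemma, proved in App.~\ref{sec:proofsubsample}, is the only place where dependence matters.

\begin{lemma}[Subsampling]\label{lem:subsample}
Let $\g Z_n$ have total influence at most $\kappa$, and let $I_1,\dots,I_r$ be independent uniform indices in $\{1,\dots,n\}$, independent of $\g Z_n$. Let $\Phi:(\Z\cup\{\star\})^r\to[0,\infty)$ be a bounded measurable function that does not decrease when one of its arguments is replaced by $\star$. Then, with $a=(r-1)\kappa/n$,
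$$
	\E\,\Phi(Z_{I_1},\dots,Z_{I_r})\leq\int\Phi\dd(\mu+a\delta_\star)^{\otimes r}.
$$
\end{lemma}

The right-hand side involves only independent variables, for which counting patterns is enough (proof in App.~\ref{sec:proofcount}).

\begin{lemma}[Counting]\label{lem:count}
Let $\HH$ be a countable class of measurable $\{0,1\}$-valued functions that produces at most $M$ patterns on any $N$ points. Let $U_1,\dots,U_r$ be independent with common law $\nu$, where $1\leq r\leq N$. Then
$$
	\E\sup_{h\in\HH}\frac{h(U_1)\cdots h(U_r)}{m_h^{\,r}}\leq M,\qquad\text{where } m_h=\nu h+\frac rN(1-\nu h).
$$
\end{lemma}

The two lemmas and Markov's inequality give the main result (proof in App.~\ref{sec:proofmain}).

\begin{theorem}[Corrected VC risk bound]\label{thm:main}
Let $\g Z_n$ be a sequence, not necessarily stationary, of total influence at most $\kappa$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
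$$
	\forall f\in\F,\quad |L_n(f)-\hat L_n(f)|\leq2\sqrt{2\kappa\frac{\log\Pi_{\F}(2n)+\log\frac2\delta}{n}}.
$$
If $\F$ has VC-dimension $d$ with $1\leq d\leq2n$, then $\log\Pi_{\F}(2n)$ can be replaced by $d\log\frac{2\e n}{d}$.
\end{theorem}

For independent data, this contains~\eqref{eq:claim} with its exact constants. The following examples give $\kappa$ for the usual models of dependence.

\begin{example}[Mixing sequences]
Let $\phi(k)$ be the supremum of $|P(B\mid A)-P(B)|$ over all $i$, all events $A\in\sigma(Z_1,\dots,Z_i)$ of positive probability and all $B\in\sigma(Z_{i+k},\dots,Z_n)$. For nonempty $S$, the left-hand side of~\eqref{eq:influence} is at most $\phi(j-\max S)$. We can thus take $a_{ij}=\phi(j-i)$ for $i<j$, and $\kappa=1+\sum_{k=1}^{n-1}\phi(k)$. Unlike the bound of \cite{Mohri09}, Theorem~\ref{thm:main} has no block length to tune and holds for every $\delta$. On the other hand, their $\beta$-mixing assumption is weaker.
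\end{example}

\begin{example}[Dependency graphs]
Suppose that the indices form a graph of maximum degree $\Delta$ and that each $Z_j$ is independent of the family of its non-neighbors. Taking $a_{ij}=1$ on the edges and $a_{ij}=0$ for the other pairs $i<j$ gives $\kappa=\Delta+1$.
\end{example}

\begin{example}[Sampling without replacement]
For $n$ draws without replacement from $K\geq n$ distinct points, the left-hand side of~\eqref{eq:influence} equals $|S|/K$. Taking $a_{ij}=1/K$ for $i<j$ gives $\kappa=2$.
\end{example}

\begin{example}[Dobrushin's condition]
Let the $Z_i$ have a common law. Let $A_{ji}$ be the largest change, in total variation, of the law of $Z_j$ given all the other variables when only $Z_i$ is modified, with $A_{jj}=0$. Assume that the rows of $A$ sum to at most $\alpha<1$, and let $R=\sum_{k\geq0}A^k$. Dobrushin's comparison inequality, in the form of Lemma~3.3 of \cite{Chen26}, gives~\eqref{eq:influence} with $a_{ij}=R_{ji}$ for $i<j$. Their inequality~(19) provides an ordering in which $\sum_{j>i}R_{ji}\leq\alpha/(1-\alpha)$ for all $i$. Hence $\kappa=1/(1-\alpha)$ is valid.
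\end{example}

\subsection{Limits of the correction}
\label{sec:tight}

Theorem~\ref{thm:main} cannot be improved by more than a constant factor in terms of $\kappa$, $n$ and the growth function (proof in App.~\ref{sec:prooftight}).

\begin{theorem}[Lower bound]\label{thm:tight}
Let $\kappa$ and $d$ be positive integers and let $n$ be a multiple of $\kappa d$. There are a class $\F$ with $\Pi_{\F}(2n)=2^d$ and a sequence of total influence at most $\kappa$ such that
$$
	P\left\{\sup_{f\in\F}\big(L_n(f)-\hat L_n(f)\big)\geq\sqrt{\frac{\kappa d}{48\,n}}\right\}\geq\frac1{12}.
$$
\end{theorem}

One might also hope to rescue the fast-rate bound by replacing $n$ with $n/\kappa$. For a single classifier with no training error and $\delta=1/(5n)$, this would bound the risk by $O(\kappa\log n/n)$. The next result, proved in App.~\ref{sec:prooffast}, rules this out.

\begin{theorem}[No fast rates]\label{thm:fast}
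For every $n\geq4$, there are a stationary sequence of total influence at most $2$ and a classifier $f$ such that
$$
	L_n(f)\geq\frac{1}{2\sqrt n}\qquad\text{and}\qquad P\{\hat L_n(f)=0\}\geq\frac1{4n}.
$$
\end{theorem}

\section{Application to scenario-based optimization}
\label{sec:scenario}

A scenario program minimizes a cost over $\theta\in\Theta$ under the sampled constraints $c(X_i,\theta)\leq0$, $i=1,\dots,n$. When the scenarios $X_i$ have a common law, the quality of a solution is measured by its probability of violation $V(\theta)=P\{c(X,\theta)>0\}$, where $X$ is a fresh draw from that law. Theorems~8 and~9 of \cite{Lauer23} bound $V(\hat\theta)$ by quantities that tend to zero, for arbitrary stationary scenarios. Both are false.

\begin{example}[A repeated scenario]
Let $\X=\Theta=\{0,1\}$, and minimize $\theta$ with $c(x,\theta)=x-\theta-1/2$. The program is always feasible, the constraint is affine, and the class of violation indicators has VC-dimension one. If all the $X_i$ equal the same fair bit, then $\hat\theta=X_1$, and every sampled constraint holds with margin $1/2$. Nevertheless, $V(\hat\theta)=1/2$ with probability $1/2$, for every $n$.
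\end{example}

A valid guarantee is obtained along the lines of \cite{Alamo09}, under the measurability convention of Sect.~\ref{sec:framework}.

\begin{corollary}
Let the scenarios have a common law and total influence at most $\kappa$. Let the functions $x\mapsto\I{c(x,\theta)>0}$, $\theta\in\Theta$, form a class of VC-dimension $d$, with $1\leq d\leq2n$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\hat\theta$ that satisfies the sampled constraints obeys
$$
	V(\hat\theta)\leq2\sqrt{2\kappa\frac{d\log\frac{2\e n}{d}+\log\frac2\delta}{n}}.
$$
\end{corollary}
\begin{proof}
Set $Y_i=+1$, and let $f_\theta(x)=+1$ exactly when $c(x,\theta)\leq0$. Then $L_n(f_\theta)=V(\theta)$, and $\hat L_n(f_{\hat\theta})=0$ for feasible $\hat\theta$. Apply Theorem~\ref{thm:main}.
\end{proof}

Up to logarithmic factors, $\kappa d/\epsilon^2$ scenarios thus suffice for a probability of violation of at most $\epsilon$.

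\section{Conclusions}

The VC bound does not survive arbitrary dependence. It does survive, with unchanged constants, when the sample size is discounted by the total influence, and this discount is of the right order. The proof only requires drawing a small subsample and counting patterns on it.

The correction has a cost: $\kappa$ must be bounded from a model of the data. We have also not provided replacements for the Rademacher bounds. Whether they hold with a factor $\sqrt\kappa$ under Definition~\ref{def:influence} is a natural next question.

\appendix

\section{Proof of Lemma~\ref{lem:subsample}}
\label{sec:proofsubsample}

Set $a_{ij}=0$ for $i>j$. Fix values $i_1,\dots,i_r$ of the indices, and write $s\prec t$ if $i_s<i_t$, or if $i_s=i_t$ and $s<t$. Given $(Z_{i_s})_{s\prec t}$, the law of $Z_{i_t}$ is within
$$
	b_t=\sum_{s\prec t}a_{i_si_t}
$$
of $\mu_{i_t}$ in total variation. Indeed, if $i_s=i_t$ for some $s\prec t$, then $b_t\geq1$, and otherwise~\eqref{eq:influence} applies. So, almost surely, for all measurable $g$ with $0\leq g\leq g(\star)$, the conditional mean of $g(Z_{i_t})$ is at most $\mu_{i_t}g+b_t\,g(\star)$.

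Apply this to the argument of $\Phi$ that comes last for $\prec$, then to the previous one, and so on. This is legitimate because, after some arguments have been integrated out, each remaining one is still maximized at $\star$. We obtain
\begin{equation}\label{eq:fixed}
	\E\,\Phi(Z_{i_1},\dots,Z_{i_r})\leq\int\Phi\dd\bigotimes_{t=1}^r\Big(\mu_{i_t}+\sum_{s\prec t}a_{i_si_t}\delta_\star\Big).
\end{equation}

Now expand the product. In each term, a position $t$ either selects $\mu_{i_t}$, and we call it a root, or selects some $s\prec t$, which we call its parent $\pi(t)$. The parent relation has no cycle, so it defines a rooted forest on $\{1,\dots,r\}$. The term of a forest with root set $T$ is
$$
	\Big(\prod_{t\notin T}a_{i_{\pi(t)}i_t}\Big)\int\Phi_T\dd\bigotimes_{t\in T}\mu_{i_t},
$$
where $\Phi_T$ is $\Phi$ with the arguments outside $T$ set to $\star$. These terms are nonnegative, so~\eqref{eq:fixed} is at most their sum over {\em all} rooted forests, a set that does not depend on $i_1,\dots,i_r$.

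Fix a forest and average its term over $i_1,\dots,i_r$. If $t\notin T$ has no child, then $i_t$ occurs only in the factor $a_{i_{\pi(t)}i_t}$, whose average over $i_t$ is at most $\kappa/n$. Remove $t$ and repeat until only roots remain. Averaging over their indices turns each $\mu_{i_t}$ into $\mu$. Finally, at most $(r-1)^{r-|T|}$ forests have root set $T$. Therefore,
$$
	\E\,\Phi(Z_{I_1},\dots,Z_{I_r})\leq\sum_{T\subseteq\{1,\dots,r\}}a^{r-|T|}\int\Phi_T\dd\mu^{\otimes T}=\int\Phi\dd(\mu+a\delta_\star)^{\otimes r}.
$$

\section{Proof of Lemma~\ref{lem:count}}
\label{sec:proofcount}

Extend the sample to independent variables $U_1,\dots,U_N$ of law $\nu$. Let $W$ be the set of nonzero patterns $v\in\{0,1\}^N$ that $\HH$ produces on them, and let $|v|$ be the number of ones in $v$.

When $h(U_1)=\dots=h(U_r)=1$, the frequency $\frac1N\sum_{t=1}^Nh(U_t)$ is positive and has conditional mean $m_h$ given $U_1,\dots,U_r$. By Jensen's inequality for $x\mapsto x^{-r}$, we thus have, for every $h$,
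$$
	\frac{h(U_1)\cdots h(U_r)}{m_h^{\,r}}\leq\E\left[\left.\sum_{v\in W}v_1\cdots v_r\Big(\frac{N}{|v|}\Big)^r\ \right|U_1,\dots,U_r\right].
$$
The right-hand side does not depend on $h$, so it remains to bound its expectation. This expectation is unchanged if $U_1,\dots,U_N$ are permuted uniformly at random. Under such a permutation, a pattern $v$ begins with $r$ ones with probability $\binom{|v|}{r}/\binom Nr\leq(|v|/N)^r$. Each pattern therefore contributes at most $1$, and there are at most $M$ of them.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

Let $\Lambda=\log(2\Pi_{\F}(2n)/\delta)$ and $\epsilon=2\sqrt{2\kappa\Lambda/n}$. We may assume $\epsilon<1$. Set
$$
	x=\frac{2\Lambda}{\epsilon}=\frac{n\epsilon}{4\kappa},\qquad r=\lceil x\rceil,\qquad N=2n,\qquad a=\frac{(r-1)\kappa}{n}.
$$
Since $x>2\log2>1$, we have $r-1<x\leq r\leq2x$. With $\kappa\geq1$, this gives
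$$
	a\leq\frac\epsilon4,\qquad\frac rN\leq\frac\epsilon4,\qquad\frac\Lambda r\leq\frac\epsilon2 .
$$

Let $\HH$ consist of the functions $h(x',y)=\I{f(x')=y}$, $f\in\F$, extended by $h(\star)=1$. It produces at most $\Pi_{\F}(2n)$ patterns on any $N$ points. The function
$$
	\Phi(u_1,\dots,u_r)=\sup_{h\in\HH}\frac{h(u_1)\cdots h(u_r)}{(\mu h+\epsilon/2)^r}
$$
satisfies the assumptions of Lemma~\ref{lem:subsample}. For the probability measure $\nu=(\mu+a\delta_\star)/(1+a)$, the quantity $m_h$ of Lemma~\ref{lem:count} satisfies
$$
	(1+a)m_h=\mu h+a+\frac rN(1-\mu h)\leq\mu h+\frac\epsilon2 .
$$
Using $(\hat\mu h)^r=\E[h(Z_{I_1})\cdots h(Z_{I_r})\mid\g Z_n]$, then Lemma~\ref{lem:subsample}, then Lemma~\ref{lem:count}, we get
$$
	\E\sup_{h\in\HH}\Big(\frac{\hat\mu h}{\mu h+\epsilon/2}\Big)^r\leq\E\,\Phi(Z_{I_1},\dots,Z_{I_r})\leq(1+a)^r\int\Phi\dd\nu^{\otimes r}\leq\Pi_{\F}(2n).
$$
By Markov's inequality, the supremum is at most $\e^\Lambda$ with probability at least $1-\delta/2$. On this event, for all $h\in\HH$,
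$$
	\mu h+\frac\epsilon2\geq\e^{-\Lambda/r}\hat\mu h\geq\Big(1-\frac\epsilon2\Big)\hat\mu h\geq\hat\mu h-\frac\epsilon2 .
$$
Since $\hat\mu h-\mu h=L_n(f)-\hat L_n(f)$, this proves one side of the bound. The same argument with $h(x',y)=\I{f(x')\neq y}$ proves the other, and a union bound combines them. The last statement of the theorem follows from Sauer's lemma.

\section{Proof of Theorem~\ref{thm:tight}}
\label{sec:prooftight}

Write $n=\kappa dk$, and let $\F$ contain all the classifiers on $\X=\{1,\dots,d\}$. Attach $k$ independent uniform labels to each $x\in\X$, and repeat each of the $dk$ labeled points $\kappa$ times. Taking $a_{ij}=1$ between copies of the same labeled point, and $a_{ij}=0$ otherwise, shows that the total influence is at most $\kappa$.

Every classifier has risk $1/2$. If $S_x$ is the sum of the $k$ labels attached to $x$, then
$$
	D=\sup_{f\in\F}\big(L_n(f)-\hat L_n(f)\big)=\frac1{2dk}\sum_{x=1}^d|S_x| .
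$$
From $\E S_x^2=k$ and $\E S_x^4\leq3k^2$, H\"older's inequality gives $\E|S_x|\geq\sqrt{k/3}$. Hence $\E D\geq1/\sqrt{12k}$, while $\E D^2\leq1/(4k)$ by the Cauchy--Schwarz inequality. The Paley--Zygmund inequality then yields
$$
	P\left\{D\geq\frac1{\sqrt{48k}}\right\}\geq P\left\{D\geq\frac{\E D}2\right\}\geq\frac{(\E D)^2}{4\,\E D^2}\geq\frac1{12}.
$$

\section{Proof of Theorem~\ref{thm:fast}}
\label{sec:prooffast}

Let $\X=\{0\}$, $f=+1$, $p=1/\sqrt n\leq1/2$ and $w=1/(4n)$. With probability $w$, set all the labels to $+1$. Otherwise, draw them independently, each being $-1$ with probability $p$. The sequence is stationary, $L_n(f)=(1-w)p\geq p/2$, and $\hat L_n(f)=0$ with probability at least $w$.

It remains to check~\eqref{eq:influence} with $a_{ij}=1/n$ for $i<j$. Let $S$ be nonempty, and let $w_S$ be the conditional probability of the first alternative given $Z_S$. The left-hand side of~\eqref{eq:influence} equals $p|w_S-w|$. If $|S|\geq\sqrt n$, this is at most $p\leq|S|/n$. Otherwise, $(1-p)^{|S|}\geq(1-p)^{1/p}\geq1/4$, and Bayes' rule gives
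$$
	w_S\leq\frac{w}{w+(1-w)(1-p)^{|S|}}\leq4w=\frac1n .
$$
Thus $p|w_S-w|\leq1/n\leq|S|/n$ in this case too, and the total influence is at most $2$.

\end{document}
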